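# The Price of Certified Fairness Under Selection Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained on biased data is *certifiably fair* if it is fair on every population consistent with the data and with external statistics. We determine how much accuracy this guarantee can cost when the statistics are marginal tables. Suppose every consistent population admits a fair classifier with error tending to zero. In the worst case, the best certified error tends to exactly $\frac12(1-1/\rho)$, where $\rho$ depends only on the fairness notion and the schema of the tables. We compute $\rho$ for every schema and three standard notions. For conditional statistical parity, the limit is zero precisely for *hierarchical* schemas, and beats a coin flip precisely for *acyclic* ones. For equality of odds, two tables already allow a total loss. Logarithmically many rounds of follow-up aggregate queries remove the loss in every case. The proof also shows that reduced clique graphs are perfect, which implies a conjecture of Mayhew and Probert.

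## 1 Introduction

Training data in policing, lending and healthcare describes the people whom some process selected. A model that is fair on these people may be unfair on the population where it is deployed. Zhu, Galhotra, Sabri and Salimi [21] address this with consistent range approximation. They consider all *repairs* of the biased data that agree with the available information, bound unfairness over the repairs, and train a model whose consistent upper bound (CUB) is close to zero.

Their theory guarantees fairness, and their experiments suggest that little accuracy is lost. They prove no accuracy guarantee. Their bounds also use at most one external table, whereas a census publishes many. This leaves a basic question: **if every repair has an accurate fair classifier, is there one accurate classifier that is fair on all repairs?**

**Example 1.1.** A lender's records determine repayment perfectly, except for applicants who are recent immigrants or are self-employed. For them the records are uninformative. Selection into the data may depend on both traits, on the protected group and on repayment. Two external tables report that each trait has frequency 1% within every group and label.

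On every repair, some classifier satisfies equality of odds with error at most 1%. Yet every classifier that satisfies it on all repairs has balanced error exactly 50%. Indeed, certification forces the true and false positive rates to be additive functions of the two traits. Their difference vanishes on three of the four combinations of traits, so it vanishes on the fourth.

We call the worst certified error that persists as the attainable error tends to zero the **floor**. Our main theorem determines it for every schema.

| Schema with $k$ tables | Conditional statistical parity | Equality of opportunity | Equality of odds |
|---|---|---|---|
| One table, or no external data | $0$ | $0$ | $0$ |
| Hierarchical, $k\ge2$ | $0$ | $\frac12(1-\frac1k)$ | $\frac12$ |
| Acyclic, not hierarchical | $\frac12(1-\frac1\alpha)\ge\frac14$ | $\frac12(1-\frac1k)$ | $\frac12$ |
| Cyclic | $\frac12$ | $\frac12$ | $\frac12$ |

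*Table 1: Exact floors. The schema invariant $\alpha$ is defined in Section 2.2.*

We first construct classifiers that attain these values. Wherever the floor is zero, certification costs at most a factor 7 (parity) or 2 (the other notions) over the worst-case error of an oracle that knows the population. For parity and a hierarchical schema, *any* classifier can be made certifiably fair by a change of at most three times its CUB. The constant 3 is optimal **(Section 3)**.

We then prove matching lower bounds. They hold for all randomized classifiers and unlimited biased data. They also survive any fairness tolerance that is negligible relative to the attainable error **(Section 4)**.

Finally, we show that $O(\log(1/\varepsilon))$ rounds of aggregate queries per fairness constraint bring the certified error within $\varepsilon$ of the oracle's guarantee, for every schema **(Section 5)**.

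Section 2 fixes the model, and Section 6 discusses earlier work.

## 2 Preliminaries and Background

### 2.1 Selection bias, repairs and fairness

All domains are finite. The label $Y$ is binary. The features $X$ include a protected attribute $S\in\{0,1\}$ and a set $U$ of further attributes that drive selection. A classifier $h$ maps features to acceptance probabilities in $[0,1]$.

Fairness conditions on admissible attributes $A$. For *conditional statistical parity* ("parity"), $A$ is a possibly empty set of other features. For *equality of odds* and *equality of opportunity*, $A=\{Y\}$. Let $n=|\mathrm{Dom}(A)|$, and call a pair $c=(s,a)$ a *cell*.

Let $\Omega$ be the target population, $C$ the selection variable, and $\Delta=\Omega(\cdot\mid C=1)$ the biased distribution. The background knowledge is
$$(X,Y)\perp\!\!\!\perp C\mid S,A,U.$$
This holds when the parents of $C$ lie among $S,A,U$. Selection may therefore depend directly on the label when $A=\{Y\}$. Like the closed-form bounds of [21], we use no other constraint from the data collection diagram, and we ignore sampling error. Every pair $(c,u)$ has positive probability under $\Delta$, so $\Delta$ determines $\Pr_\Omega(x,y\mid c,u)$.

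**Definition 2.1 (Schema and repairs).** A *schema* $\mathcal T$ is a family of $k\ge1$ subsets of $U$, called *tables*, none contained in another. The external data are the marginals $\Pr_\Omega(u_T\mid c)$ for all $T\in\mathcal T$ and all cells $c$. A *repair* is a family $q=(q_c)$ of distributions on $\mathrm{Dom}(U)$ with these marginals.

Each positive repair describes a population from which some selection rule produces $\Delta$. The other repairs are limits of these. The schemas $\{\emptyset\}$, $\{U'\}$ with $U'\subsetneq U$, and $\{U\}$ are the settings of no, partial and sufficient external data in [21].

The *rate functions* of $h$ are $f_c(u)=\mathbb E[h\mid c,u]$, and its *gaps* are
$$D_a(h,q)=\mathbb E_{q_{1a}}f_{1a}-\mathbb E_{q_{0a}}f_{0a}.$$
The fairness query averages $|D_a|$ over the constrained values of $a$. These are $a=1$ for equality of opportunity, and all values otherwise. A classifier is *fair* on $q$ if the query is zero. The maximum of the query over repairs is $\mathrm{CUB}(h)$, and $h$ is *certified* if $\mathrm{CUB}(h)=0$.

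We use the balanced error
$$\mathrm{err}(h,q)=\frac1{2n}\sum_c\mathbb E_q\big[\,|h-Y|\;\big|\;c\,\big].$$
It equals the ordinary error when the cells are equally likely, as they can be in all our lower bounds.

**Definition 2.2 (Floor).** The *oracle error* and *certified error* of an instance are
$$V=\max_q\ \min_{h\text{ fair on }q}\mathrm{err}(h,q),\qquad W=\min_{h\text{ certified}}\ \max_q\ \mathrm{err}(h,q).$$
The *floor* of a schema is
$$\Phi(\mathcal T)=\lim_{v\downarrow0}\ \sup\{W:\ V\le v\},$$
where the supremum ranges over all instances with schema $\mathcal T$, on all finite domains.

A fair coin is certified, so $V\le W\le\frac12$. Adding tables never increases $V$ or $W$. A positive floor means that tables can drive $V$ to zero while $W$ stays large.

### 2.2 Background on schemas

The *primal graph* has the attributes occurring in tables as vertices. Two are adjacent if some table contains both.

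A schema is *acyclic* if it has a *join tree*: a tree on the tables in which those containing any given attribute form a subtree. Equivalently, the primal graph is chordal and each of its cliques lies in a table [3].

A schema is *hierarchical* if, for any two attributes, the sets of tables containing them are nested or disjoint [7].

Two distinct tables $T,T'$ are a *separating pair* if deleting $T\cap T'$ from the primal graph disconnects $T\setminus T'$ from $T'\setminus T$. Let $\Gamma$ be the graph on the tables whose edges are the separating pairs. **The invariant $\alpha$ is the independence number of $\Gamma$.**

**Example 2.3.** The schema $\{wx,xy,z\}$ is hierarchical. The schema $\{wx,xy,yz\}$ is acyclic but not hierarchical, and has $\alpha=2$. The schema $\{xy,yz,zx\}$ is cyclic.

Let $L$ be the space of functions $\sum_{T\in\mathcal T}g_T(u_T)$. A function in $L$ has the same mean under all distributions with the same tables. The next two lemmas are standard; see [20] and [13].

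**Lemma 2.4.**

(a) For any distribution $p$ and function $f$, there are $g^-,g^+\in L$ with $g^-\le f\le g^+$ whose means are the minimum and maximum of $\mathbb E f$ over distributions with the tables of $p$.

(b) If $\mathcal T$ is acyclic, every nonnegative $g\in L$ is a sum of nonnegative functions $g_T(u_T)$.

*Proof.* Part (a) is linear programming duality.

For (b), the case $k=1$ is immediate. Otherwise take a leaf $T$ of a join tree, with neighbor $T'$. Write $g=g_T+g'$, where $g'$ uses the other tables. Let $m$ be the minimum of $g_T$ over the attributes of $T\setminus T'$, which occur in no other table. Then $g_T-m\ge0$. Also $g'+m\ge0$, and this function uses only the other tables. Apply induction. ∎

**Lemma 2.5 (Levelling).**

(a) Suppose $h$ has known pairs (false positive rate, false negative rate) on disjoint subpopulations defined by features. Post-processing can give them all one pair that is at most the coordinatewise maximum.

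(b) Given the acceptance rate of $h$ in each cell, post-processing can make $h$ fair while adding at most $\frac1{2n}\sum_a|D_a|$ to its error. The sum is over constrained $a$.

*Proof.* (a) Let $(x,y)$ be the maximum. Biased coins realize every pair with sum 1. If $x+y>1$, use the coin with pair $(x,1-x)$. Otherwise $(x,y)$ is a convex combination of any smaller pair $(x',y')$ and the coins $(x',1-x')$ and $(1-y',y')$.

(b) For equality of odds, apply (a) to the two groups. For the other notions, for each constrained $a$, reject at random in the cell with the higher acceptance rate until the rates agree. ∎

## 3 Certifiably Fair Classification from Marginal Tables

A rate $f_c(u)$ can be *retargeted* to any $g(u)\in[0,1]$. If $g<f_c$, multiply $h$ by $g/f_c$. If $g>f_c$, multiply $1-h$ by $(1-g)/(1-f_c)$. The expected change in $h$ given $(c,u)$ is $|f_c-g|$. Our task is thus to approximate rate functions by members of $L$ that *remain in $[0,1]$*.

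Sections 3.1 and 3.2 concern parity. Define
$$\mathrm{dist}(h,h')=\max_q\frac1n\sum_c\mathbb E_q\big[\,|h-h'|\;\big|\;c\,\big].$$
On every repair, the errors of $h$ and $h'$ differ by at most $\mathrm{dist}(h,h')/2$. If $h'$ is certified, then $\mathrm{dist}(h,h')\ge\mathrm{CUB}(h)$.

Let $[l_c,r_c]$ be the range of $\mathbb E_{q_c}f_c$ over repairs, and let $w_c=r_c-l_c$. Put $\delta_a=\max(r_{1a}-l_{0a},\,r_{0a}-l_{1a})$. Cells are repaired independently, so
$$\mathrm{CUB}(h)=\frac1n\sum_a\delta_a,\qquad w_{0a}+w_{1a}\le2\delta_a.\tag{1}$$

Suppose $g_c\in L$ takes values in $[0,1]$ and has mean $\mu_c$. For each $a$, scale down the function with the larger mean until the two means agree, and then retarget. The result $h'$ is certified, and
$$\mathrm{dist}(h,h')\le\frac1n\sum_a\Big(|\mu_{1a}-\mu_{0a}|+\sum_s\max_q\mathbb E_{q_{sa}}|f_{sa}-g_{sa}|\Big).\tag{2}$$

Since $S,A,U$ are features, one Bayes classifier $h^*$, computable from $\Delta$, minimizes the error on every repair. Let $h_q$ be an optimal fair classifier for $q$. Both have error at most $V$ on $q$, and $|h^*-h_q|\le|h^*-Y|+|h_q-Y|$. Hence
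$$\max_q\mathrm{err}(h^*,q)\le V,\qquad \mathrm{CUB}(h^*)\le4V.\tag{3}$$

### 3.1 Hierarchical schemas

**Lemma 3.1.** Let $\mathcal T$ be hierarchical and let $\ell\le r$ be constants. Suppose $g^-\le g^+$ belong to $L$, with $g^-\le r$ and $g^+\ge\ell$. Then some $g\in L$ satisfies $g^-\le g\le g^+$ and $\ell\le g\le r$.

*Proof.* Induct on the number of attributes occurring in tables. If $\max g^-\le\min g^+$, the constant $\max(\max g^-,\ell)$ works. This covers the base case. Assume now that $\max g^->\min g^+$.

Choose an attribute $x$ whose set of tables is maximal under inclusion. If $x$ is in every table, apply induction separately to each value of $x$. The solutions combine into a member of $L$.

Otherwise, by the hierarchical property, the tables containing $x$ share no attribute with the remaining tables. Write $g^\pm=g_1^\pm+g_2^\pm$ along this split. The two parts use disjoint attributes, so
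$$\min(g_1^+-g_1^-)+\min(g_2^+-g_2^-)\ge0.$$
After moving a constant between $g_1^+$ and $g_2^+$, we have $g_i^-\le g_i^+$ for both $i$.

Put $d_i=\max g_i^--\min g_i^+$, so that $d_1+d_2>0$. If, say, $d_2<0$, add $d_2$ to $g_2^+$ and subtract it from $g_1^+$. This preserves $g_i^-\le g_i^+$ and makes both $d_i$ nonnegative.

Induction now gives $g_i$ between $g_i^-$ and $g_i^+$, with values in $[\min g_i^+,\max g_i^-]$. Their sum has values in $[\min g^+,\max g^-]\subseteq[\ell,r]$. ∎

**Proposition 3.2.** Let $\mathcal T$ be hierarchical. Every classifier $h$ has a certified post-processing $h'$ with
$$\mathrm{dist}(h,h')\le3\,\mathrm{CUB}(h).$$
In particular, $W\le7V$. The best constant in the displayed inequality is 1 if $k=1$, and 3 if $k\ge2$.

*Proof.* Sandwich $f_c$ by Lemma 2.4(a), and apply Lemma 3.1 with the interval $[0,1]$. The resulting $g_c$ satisfies $\mathbb E_{q_c}|f_c-g_c|\le w_c$ and $\mu_c\in[l_c,r_c]$. By (1), each summand of (2) is at most $3\delta_a$. Applying this to $h^*$ and using (3) gives $W\le V+6V$.

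If $\mathcal T=\{T\}$, take $g^\pm$ to be the maximum and minimum of $f_c$ given $u_T$, and use their average. The summand is then at most $|\mu_{1a}-\mu_{0a}|+(w_{0a}+w_{1a})/2=\delta_a$. No smaller constant is possible, since $\mathrm{dist}(h,h')\ge\mathrm{CUB}(h)$.

For $k\ge2$, choose attributes $x\in T\setminus T'$ and $y\in T'\setminus T$. No table contains both. Make them binary, give the other attributes one value each, and take $A=\emptyset$. Fix $0<\varepsilon\le\frac14$.

Suppose $\Pr(y=1)=\varepsilon$ and $\Pr(x=1)=\pi\in[\varepsilon,\frac12]$. A function $g$ with the same mean $\mu$ on all repairs satisfies $g_{11}=g_{10}+g_{01}-g_{00}$. If $0\le g\le1$, this gives $g_{01}\le g_{00}+1-g_{10}$. Let $b=\mathbb E|(x\vee y)-g|$ on the repair where $xy=0$ always. Then
$$b-\mu=\varepsilon-\pi-2\varepsilon g_{01}+2\pi(1-g_{10})\ge\varepsilon-\pi-2\varepsilon g_{00}.$$
Since $g_{00}\le4b$, we obtain $(1+8\varepsilon)b\ge\varepsilon+\mu-\pi$.

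In group 1, take $h=x\vee y$ and $\pi=\frac12$. In group 0, take $h=1-(x\vee y)$ and $\pi=\frac12-\varepsilon$. Both ranges are $[\frac12,\frac12+\varepsilon]$, so $\mathrm{CUB}(h)=\varepsilon$. For a certified $h'$, apply the inequality to its acceptance rate in group 1 and its rejection rate in group 0. These means sum to 1, so $\mathrm{dist}(h,h')\ge3\varepsilon/(1+8\varepsilon)$. Let $\varepsilon\to0$. ∎

### 3.2 Acyclic schemas

We show that the tables split into $\alpha$ cliques of $\Gamma$, and that each clique contributes at most 1 to the oscillation of a good approximation.

Label each edge $TT'$ of $\Gamma$ by $T\cap T'$. If $B$ is a label, no table is contained in $B$. Each table therefore *belongs* to exactly one component of the primal graph with $B$ deleted. The next observation also appears, for induced cycles, in [17].

**Lemma 3.3.** Let $B$ be an inclusion-minimal label in an induced subgraph $H$ of $\Gamma$. Two tables of $H$ belonging to different components are adjacent if and only if both contain $B$. Their label is then $B$. If $H$ is a clique, all its tables contain $B$.

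*Proof.* Tables in different components intersect inside $B$. If they are adjacent, minimality makes the intersection $B$. Conversely, if both contain $B$, their intersection is $B$ and separates them.

The endpoints of an edge labelled $B$ belong to different components. In a clique, every table is therefore adjacent to a table in another component, and so contains $B$. ∎

**Proposition 3.4.** For every schema, $\Gamma$ is perfect. Consequently, its vertices can be partitioned into $\alpha$ cliques.

*Proof.* Suppose $H$ is a minimal imperfect induced subgraph. Both $H$ and its complement are connected. By Chvátal's lemma [5], $H$ has no *star cutset*, meaning a vertex cutset with one member adjacent to all its other members.

Let $B$ be a minimal label of $H$, and choose an endpoint of an edge labelled $B$. Let $P$ be the tables of $H$ in that endpoint's component, and $Q$ the remaining tables of $H$. Let $P_1\subseteq P$ and $Q_1\subseteq Q$ be those containing $B$. Both are nonempty. By Lemma 3.3, the edges between $P$ and $Q$ are exactly $P_1\times Q_1$.

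Suppose $|P|,|Q|\ge2$. If $Q\ne Q_1$, then $Q_1$ together with one member of $P_1$ is a star cutset. The case $P\ne P_1$ is symmetric. If $P=P_1$ and $Q=Q_1$, the complement of $H$ is disconnected.

Thus one side is a single table $Z_B$. It is adjacent to every other table of $H$ containing $B$, and all its edges in $H$ have label $B$. The tables $Z_B$, over all minimal labels, are therefore pairwise nonadjacent.

Every maximal clique of $H$ has at least two members. By Lemma 3.3, its members contain a common label, and hence some minimal label $B$ of $H$. By maximality, the clique contains $Z_B$.

Deleting the independent set $\{Z_B\}$ therefore leaves a perfect graph with clique number $\omega(H)-1$. So $H$ is $\omega(H)$-colorable, a contradiction. The partition into cliques follows because complements of perfect graphs are perfect [14]. ∎

**Lemma 3.5.** Let $Q$ be a nonempty clique of $\Gamma$ and $u\in\mathrm{Dom}(U)$. For each $T\in Q$, let $u^T$ agree with $u$ on $T$. Then some $u'$ agrees with $u$ on $\bigcup Q$ and, on each table of $\mathcal T$, agrees with one of the $u^T$.

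*Proof.* Induct on $|Q|$; the case of one table is immediate. Delete a minimal label $B$ of $Q$ from the primal graph. All members of $Q$ contain $B$, and they belong to at least two components. Apply induction to the members in each such component. The resulting points all agree with $u$ on $B$.

Define $u'$ to be $u$ on $B$, and on each of these components use that component's point. On all remaining attributes, use one fixed point among them. Every table lies within $B$ and one component, so $u'$ has the required properties. ∎

**Lemma 3.6.** Let $\mathcal T$ be acyclic. Suppose $0\le f\le1$ and $g^-\le f\le g^+$, with $g^\pm\in L$. Put $\gamma=(g^+-g^-)/2$. Then some $g\in L$ satisfies
$$|g-f|\le(k+1)\gamma,\qquad |g-\tfrac12|\le\alpha/2.$$

*Proof.* By Lemma 2.4(b), write $g^+=\sum_TP_T$ and $1-g^-=\sum_TN_T$ with nonnegative table functions. Put $b_T=(P_T-N_T)/2$. Then
$$\tfrac12+\sum_Tb_T=\frac{g^++g^-}2,\qquad \sum_T|b_T|\le\tfrac12+\gamma.\tag{4}$$
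Let $m_T(u_T)$ be the minimum of $\gamma$ over points agreeing with $u$ on $T$. Define
$$g_T=\mathrm{sign}(b_T)\max(|b_T|-m_T,\,0),\qquad g=\tfrac12+\sum_Tg_T.$$
We have $|g_T-b_T|\le m_T\le\gamma$ and $|(g^++g^-)/2-f|\le\gamma$. This gives the first claim.

Now fix a point $u$ and a clique of $\Gamma$. Let $Q$ be its members with $g_T(u)\ne0$, and suppose $Q$ is nonempty. For $T\in Q$, choose $u^T$ attaining $m_T(u_T)$. Let $u'$ be given by Lemma 3.5.

Write $\gamma$ as a sum of nonnegative table functions. Each term at $u'$ equals the same term at some $u^T$, so
$$\gamma(u')\le\sum_{T\in Q}\gamma(u^T)=\sum_{T\in Q}m_T(u).$$
Together with (4), this gives
$$\sum_{T\in Q}|g_T(u)|=\sum_{T\in Q}\big(|b_T(u')|-m_T(u)\big)\le\tfrac12+\gamma(u')-\sum_{T\in Q}m_T(u)\le\tfrac12.$$
Sum over the $\alpha$ cliques of Proposition 3.4. ∎

**Proposition 3.7.** For parity and an acyclic schema,
$$W\le\tfrac12(1-1/\alpha)+(4k+7)V.$$

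*Proof.* Apply Lemmas 2.4(a) and 3.6 to each rate function of $h^*$, obtaining $g_c$. By (1), on every repair,
$$\sum_s\mathbb E|g_{sa}-f_{sa}|\le(k+1)\delta_a.$$
The means of $g_{0a}$ and $g_{1a}$ therefore differ by at most $(k+2)\delta_a$.

The function $g'_c=\frac12+(g_c-\frac12)/\alpha$ has values in $[0,1]$, and
$$|g'_c-f_c|\le|g_c-f_c|+\tfrac12(1-1/\alpha).$$
Using $g'_c$ in (2) gives distance at most $1-1/\alpha+(2k+3)\,\mathrm{CUB}(h^*)$. Apply (3). ∎

### 3.3 Label-dependent selection

**Proposition 3.8.** For equality of opportunity and an acyclic schema,
$$W\le\tfrac12(1-1/k)+2V/k.$$
For equality of odds and $k=1$, we have $W\le2V$.

*Proof.* The error is affine in each of $h$ and $q$. By the minimax theorem, some $h$ has error at most $V$ on all repairs. Let $e_{sy}(u)$ be its error given $(s,y,u)$, and let $\bar e_{sy}$ be the largest mean of $e_{sy}$ over repairs. Then $\sum_{s,y}\bar e_{sy}\le4V$.

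*Opportunity.* By Lemma 2.4, $e_{s1}$ has a majorant $\sum_Tm_T$ with mean $\bar e_{s1}$ and all $m_T\ge0$. The function $m=\sum_T\min(m_T,1)$ lies in $L$ and satisfies $e_{s1}\le m\le k$.

For each $(s,u)$, retarget the false negative rate to $m/k$. This does not require seeing the label. Since $m/k\ge e_{s1}/k$, the new classifier satisfies $1-h'\ge(1-h)/k$ pointwise. Its false positive rate in group $s$ is thus at most $1-1/k+\bar e_{s0}/k$. Its false negative rate is the same on all repairs and is at most $\bar e_{s1}/k$.

Equalize the false negative rates by random rejection. The result is certified, with error at most
$$\tfrac12(1-1/k)+\frac{\bar e_{00}+\bar e_{10}+2\max_s\bar e_{s1}}{4k}\le\tfrac12(1-1/k)+\frac{2V}k.$$

*Odds.* Let $\mathcal T=\{T\}$. For each $(s,u_T)$, apply Lemma 2.5(a) to the subpopulations $(s,u)$ extending it. The error pair of group $s$ is now independent of the repair and at most $(\bar e_{s0},\bar e_{s1})$. Apply the lemma again to the two groups. The result is certified, with error at most $\frac12\sum_y\max_s\bar e_{sy}\le2V$. ∎

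## 4 The Limits of Certification

### 4.1 Constructing hard instances

Say that a distribution $p$ is *confined* to $J\subseteq\mathrm{Dom}(U)$ if every distribution with the same tables is supported in $J$.

**Lemma 4.1.** Let $p$ be confined to $J$.

(a) Suppose $g\in L$ is $\pm1$-valued on $J$, and $\mathbb E_p[gf]\le\theta$ for all $f\in L$ with $|f|\le1$. Then $\Phi\ge(1-\theta)/2$ for parity.

(b) Suppose $p'$ is supported outside $J$, and $\mathbb E_pf-\mathbb E_{p'}f\le\theta$ for all $f\in L$ with $0\le f\le1$. Then $\Phi\ge(1-\theta)/2$ for equality of opportunity.

(c) Suppose $\mathbb E_pf=0$ for all $f\in L$ vanishing outside $J$. Then $\Phi=\frac12$ for equality of odds.

The bounds persist if certification in Definition 2.2 is relaxed to $\mathrm{CUB}\le\tau(v)$, for any $\tau(v)=o(v)$.

*Proof.* Let $p_\eta=(1-\eta)p+\eta\cdot\mathrm{uniform}$. Lemma 2.4(a) gives $\psi\in L$ with $\psi\ge\mathbf 1_{J^c}$ and $\mathbb E_p\psi=0$. Every distribution with the tables of $p_\eta$ therefore has mass at most $\mathbb E_{p_\eta}\psi=O(\eta)$ outside $J$.

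*The instances.* For (a), take $A=\emptyset$ and $X=(S,U)$. Both groups have distribution $p_\eta$. Set $Y=(1+g)/2$ on $J$ and $Y=0$ elsewhere. On every repair, both base rates are $\mathbb E_{p_\eta}(1+g)/2+O(\eta)$. Levelling the perfect classifier gives $V=O(\eta)$.

For (b) and (c), add a feature $Z$ that equals $Y$ on $J$ and is blank elsewhere. In both groups, positives have distribution $p_\eta$ and negatives have the analogous mixture $p'_\eta$. In (c), take $p'=p$. Accepting exactly when $Z=1$ gives error rates $O(\eta)$ on all repairs. Levelling again gives $V=O(\eta)$.

*Limits of certified classifiers.* Let $\eta\to0$ and suppose $\mathrm{CUB}(h_\eta)=o(\eta)$. Take any subsequential limit $h$, with rate functions $f_c$.

Let $\sigma$ be a signed measure whose tables all vanish. For a sufficiently small fixed $\kappa>0$, both $p_\eta\pm\kappa\eta\sigma$ are valid repairs of any constrained cell. Switching between them changes the gap of $h_\eta$ by $o(\eta)$. Hence $\sum_u\sigma(u)f_c(u)=0$. These measures $\sigma$ form the orthogonal complement of $L$, so $f_c\in L$ in every constrained cell.

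*The limiting error.* In (a), the error in group $s$ is $\frac12(1-\mathbb E_p[g(2f_s-1)])\ge(1-\theta)/2$.

In (b) and (c), it is $\frac12(1-\mathbb E_pf_{s1}+\mathbb E_{p'}f_{s0})$, and $f_{s1}=f_{s0}$ outside $J$. For (b), apply the hypothesis to $f_{s1}$. For (c), apply it to $f_{s1}-f_{s0}$.

Taking $\eta$ to be a small constant multiple of $v$ proves all the claims. ∎

### 4.2 Matching the acyclic bounds

Assume $k\ge2$. For every table $T$ and every $x\in T$, let attribute $x$ carry a sign $z_{T,x}\in\{\pm1\}$. Put $\chi_T=\prod_{x\in T}z_{T,x}$. Under uniform signs, the $\chi_T$ are independent and uniform.

No table contains another. A product of distinct $\chi_T$ that involves some $T\ne R$ is therefore orthogonal to every function of $u_R$. For $f=\sum_Tf_T\in L$, it follows that
$$\mathbb E[f\mid\chi]=\beta+\sum_T\beta_T\chi_T,\qquad\text{where }\beta=\mathbb Ef,\quad\beta_T=\mathbb E[f_T\chi_T].\tag{5}$$

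**Proposition 4.2.** If $k\ge2$, then $\Phi\ge\frac12(1-1/k)$ for equality of opportunity, and $\Phi=\frac12$ for equality of odds.

*Proof.* Let $J$ be the set where all $\chi_T=1$, and let $p$ be uniform on $J$. Each condition is visible in a table, so $p$ is confined to $J$. Let $p'$ be uniform on the set where exactly one $\chi_T$ is $-1$.

If $f\in L$ and $0\le f\le1$, then (5) gives $2\sum_T|\beta_T|\le1$. Thus
$$\mathbb E_pf-\mathbb E_{p'}f=\frac2k\sum_T\beta_T\le\frac1k.$$
If instead $f\in L$ vanishes outside $J$, the affine function (5) vanishes at all vertices of $\{\pm1\}^k$ except possibly one. Since $k\ge2$, it is identically zero. Apply Lemma 4.1(b) and (c). ∎

**Proposition 4.3.** For parity and an acyclic schema, $\Phi\ge\frac12(1-1/\alpha)$.

*Proof.* Assume $\alpha\ge2$, and let $T_1,\dots,T_\alpha$ be independent in $\Gamma$. Give each attribute a *tag* in $\{0,\dots,\alpha\}$, in addition to its signs. Let $t^i$ be the tag vector that is 0 on $T_i$ and $i$ elsewhere. To sample from $p$, choose $i$ uniformly, use the tags $t^i$, and choose the signs uniformly.

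Let $J$ consist of the points whose tags vanish on exactly one $T_i$. We claim that $p$ is confined to $J$.

Let $t$ be a tag vector in the support of a distribution with the tables of $p$. On each table $R$, it agrees with some $t^{j(R)}$. Consider an edge $RR'$ of a join tree, and put $i=j(R)$ and $i'=j(R')$.

The tables $T_i$ and $T_{i'}$ lie on the same side of this edge. This is clear if $i=i'$. Otherwise, the agreement of $t^i$ and $t^{i'}$ on $R\cap R'$ gives $R\cap R'\subseteq T_i\cap T_{i'}$. If the two tables were on opposite sides, the join tree property would make this an equality, and $R\cap R'$ would separate them. That contradicts independence in $\Gamma$.

Orient each edge toward this common side. A table $R$ has out-degree 0 if $R=T_{j(R)}$, and out-degree 1 otherwise. The tree has $k-1$ edges, so it has exactly one sink. Finally, $t$ vanishes on $T_i$ exactly when $T_i\subseteq T_{j(T_i)}$, that is, when $T_i$ is a sink. This proves the claim.

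Now put $g=\sum_i\mathbf 1[t_{T_i}=0]\,\chi_{T_i}$. It lies in $L$ and is $\pm1$-valued on $J$. Let $f\in L$ satisfy $|f|\le1$. For each fixed tag vector, (5) holds with a coefficient $\beta_T(t_T)$ depending only on the tags in $T$. At the all-zero tag vector, boundedness gives $\sum_T|\beta_T(0)|\le1$. Therefore
$$\mathbb E_p[gf]=\frac1\alpha\sum_i\beta_{T_i}(0)\le\frac1\alpha.$$
Apply Lemma 4.1(a). ∎

### 4.3 Cyclic schemas

**Proposition 4.4.** If $\mathcal T$ is cyclic, then $\Phi=\frac12$ for all three fairness notions.

*Proof.* Proposition 4.2 covers equality of odds. For the other notions, we find $m\ge3$ disjoint nonempty *blocks* of attributes with three properties:

- each block is connected in the primal graph;
- any two blocks meet a common table;
- no table meets every block.

If some clique of the primal graph lies in no table, use its vertices as singleton blocks. Otherwise there is a chordless cycle $x_1,\dots,x_r$ with $r\ge4$. Use $\{x_1\}$, $\{x_2\}$ and $\{x_3,\dots,x_r\}$.

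Fix a positive integer $M$. Attributes in the blocks take integer values in $[-mM,mM]$, and the others have one value each. Let $\xi_j$ be the value of a fixed representative of block $j$, and put $\xi=\sum_j\xi_j\in L$.

For $b\in\{0,1\}$, define $p^b$ as follows. Choose $\xi_1,\dots,\xi_{m-1}$ independently and uniformly from $\{1,\dots,M\}$. Set $\xi_m$ so that $\xi=b$. Copy each $\xi_j$ throughout its block.

Consider a distribution with the tables of a mixture of $p^0$ and $p^1$. By the first property, attributes within a block agree almost surely. By the second, the tables determine $\mathbb E\xi$ and $\mathbb E\xi^2$. Hence $p^0$ is confined to $\{\xi=0\}$. Since $\xi(\xi-1)\ge0$ on the integers, $(p^0+p^1)/2$ is confined to $\{\xi\in\{0,1\}\}$.

On each table, $p^0$ and $p^1$ are within $1/M$ in total variation. They agree exactly if the table misses block $m$. If it misses block $j<m$, couple them by shifting $\xi_j$ by one.

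Fix a reference point. Let $\Pi_Tf$ be $f$ with all attributes outside $T$ set to their reference values. These operators commute, and $\prod_T(\mathrm{Id}-\Pi_T)$ annihilates $L$. Expanding the product writes any $f\in L$ with $|f|\le1$ as a sum of fewer than $2^k$ table functions, each bounded by 1 in absolute value. Thus
$$|\mathbb E_{p^1}f-\mathbb E_{p^0}f|\le2^{k+1}/M.$$

Apply Lemma 4.1(a) with $p=(p^0+p^1)/2$ and $g=2\xi-1$. Apply part (b) with $p=p^0$ and $p'=p^1$. Let $M\to\infty$. ∎

### 4.4 Summary of the results

**Theorem 4.5.** For every schema, $\Phi(\mathcal T)=\frac12(1-1/\rho)$. If $\mathcal T$ is cyclic, then $\rho=\infty$. If it is acyclic, then:

1. for conditional statistical parity, $\rho=\alpha$;
2. for equality of opportunity, $\rho=k$;
3. for equality of odds, $\rho=1$ if $k=1$, and $\rho=\infty$ otherwise.

For parity, the floor is zero if and only if $\mathcal T$ is hierarchical, and then $W\le7V$ on every instance. For the other notions, it is zero if and only if $k=1$, and then $W\le2V$ on every instance.

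*Proof.* Propositions 3.7 and 3.8 and the bound $W\le\frac12$ give the upper bounds. Propositions 4.2–4.4 give the lower bounds. Hierarchical schemas satisfy $W\le7V$ for parity by Proposition 3.2.

If $\mathcal T$ is not hierarchical, there are attributes $x,y$ and three tables containing, of these two, only $x$, both, and only $y$. The edge $xy$ prevents the first and third tables from being a separating pair. So $\alpha\ge2$, and the parity floor is at least $\frac14$. ∎

**Corollary 4.6.** For parity, consider the least constant $K$ such that every classifier is within distance $K\cdot\mathrm{CUB}$ of a certified one. It equals 1 for one table, 3 for other hierarchical schemas, and $\infty$ for all remaining schemas.

*Proof.* Proposition 3.2 gives the finite values. By (3), a finite $K$ implies $W\le(1+2K)V$, and hence floor zero. ∎

## 5 Removing the Floor with Follow-Up Queries

Suppose the external source answers follow-up queries exactly. In one *round*, the learner submits a classifier and receives its error and its $2n$ cell acceptance rates on $\Omega$. All of these are computed from cell averages of known functions of $U$. The source therefore needs only the attributes $S,A,U$.

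**Proposition 5.1.** Let $d\le n$ be the number of fairness constraints and let $0<\varepsilon<1$. For every schema and each of the three notions, $\lceil3d\ln(1/\varepsilon)\rceil$ rounds suffice to find a classifier that is fair and has error at most $V+\varepsilon$ on every repair consistent with the answers.

*Proof.* Let $D$ denote the vector of constrained gaps. For every $\lambda\in\mathbb R^d$ and every repair, the optimal fair classifier satisfies $\mathrm{err}+\lambda\cdot D\le V$. By minimax, one classifier $h_\lambda$ satisfies this on all repairs. It can be found without follow-up queries.

Start with the box $\Lambda_0=[-\frac1{2n},\frac1{2n}]^d$. In round $i$, let $\lambda_i$ be the centroid of $\Lambda_{i-1}$, and submit $h_{\lambda_i}$. Let $e_i$ and $D^i$ be its reported error and gaps, and set
$$\Lambda_i=\{\lambda\in\Lambda_{i-1}:e_i+\lambda\cdot D^i>V\}.$$
Stop early if this set has volume zero.

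The cut excludes the centroid. By Grünbaum's theorem [12], it leaves at most a fraction $1-1/e<e^{-1/3}$ of the volume. The final volume is thus less than $\varepsilon^d\,\mathrm{vol}(\Lambda_0)$.

Suppose some $\lambda^*\in\Lambda_0$ had $e_i+\lambda^*\cdot D^i>V+\varepsilon$ for every $i$. Since $\|D^i\|_1\le n$, the whole set $(1-\varepsilon)\lambda^*+\varepsilon\Lambda_0$ would survive every cut. This contradicts the volume bound. Hence
$$\max_{\lambda\in\Lambda_0}\min_i\,(e_i+\lambda\cdot D^i)\le V+\varepsilon.$$

By minimax again, some mixture of the submitted classifiers has $\mathrm{err}+\frac1{2n}\|D\|_1\le V+\varepsilon$. The answers determine its error and acceptance rates. Apply Lemma 2.5(b). ∎

## 6 Related Work

The closest work is that of Zhu et al. [21], from which we take repairs, fairness queries and training with a consistent upper bound. Orr et al. [19] debias samples using several population marginals. Cortes-Gomez et al. [6] bound estimands under external moment constraints, and Fawkes et al. [9] bound fairness metrics by causal sensitivity analysis. Mandal et al. [15] and Du and Wu [8] train classifiers that remain fair under reweighting. These works provide estimates, bounds or training procedures. To our knowledge, the accuracy attainable under certification has not previously been characterized in terms of the external schema.

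Menon and Williamson [18] study the cost of fairness on a known distribution. Blum et al. [4] show that malicious noise affects parity, equality of opportunity and equality of odds with increasing severity. Table 1 shows the same ordering. Their model requires fairness on one corrupted distribution. Ours requires it on all repairs at once, and even parity can then force a total loss.

Duality for bounds with overlapping marginals is classical [20], and Gladkov et al. [11] study the associated dual functions in multistochastic transport. Acyclicity characterizes when local consistency implies global consistency [2, 3]. Our reduction to chordless cycles and uncovered cliques follows that literature. Hierarchical queries mark the tractability boundary for self-join-free conjunctive queries on probabilistic databases [7]. In Theorem 4.5, both conditions instead determine attainable accuracy.

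For the maximal cliques of a connected chordal graph, $\Gamma$ is the reduced clique graph of Galinier, Habib and Paul [10]. Mayhew and Probert proved that such a graph has no induced five-cycle. They conjectured that it has no induced odd cycle of length greater than three [17, Conjecture 3.5]. Proposition 3.4, applied to each connected component, proves this conjecture.

Proposition 5.1 applies established ideas: Lagrangian reductions for fairness [1], the minimax argument used in online learning with constraints [16], and the center-of-gravity method.

## 7 Conclusions

We determined the exact floor of certified error for every schema of marginal tables and three fairness notions. With at most one table, as in [21], certification always comes within a constant factor of the oracle's guarantee. With several tables, this remains true only for parity on hierarchical schemas. In the other cases, a few follow-up aggregates restore the oracle's guarantee.

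These are worst-case, population-level results for randomized classifiers that can see the protected and selection attributes. Further independences in a data collection diagram can exclude repairs, and the floors under such constraints remain open.
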